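# A sharp threshold for decentralized network optimization with serially dependent rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon decision making on a bounded-degree network whose payoff consists of random node rewards, spatial interactions and temporal interactions. Gan, Kanoria and Zhang showed that local algorithms are near-optimal when interactions are weak and rewards are independent across periods. We determine when weak interactions remain sufficient without that independence.

Our node rewards are exogenous. Given the past, they are independent across nodes and have bounded densities, and the law at a node may depend on the entire history of its neighborhood. The answer is governed by one number $\theta$: four times the bound on temporal interactions, multiplied by the total-variation Lipschitz constant of the forecast as a function of a past reward.

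If $\theta<1$ and the interactions satisfy an explicit smallness condition, an algorithm of radius $O(\log(1/\epsilon))$ loses at most $\epsilon$ per node per period. Its computation is linear in the graph size and the horizon, and quasi-polynomial in $1/\epsilon$. No mixing is required, so rewards may follow random walks. At $\theta=1$, no smallness condition suffices. There are two-period instances of degree three, with arbitrarily weak interactions, on which the per-node loss of local algorithms stays bounded away from zero at every fixed radius. Unless NP = RP, polynomial-time centralized algorithms face the same barrier.

## 1. Introduction

Demand for a product, congestion on a road and the interest of a customer all persist over time. A planner who sees a high reward at a node today should revise the forecast for that node, and perhaps for its neighbors. When changing a decision is costly, the revised forecast affects what the planner should do now.

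Gan, Kanoria and Zhang [6] introduced a benchmark model for such planning problems on networks. They showed that, under weak interactions, each node can act almost optimally using only nearby information. Their rewards are independent across periods, so an observation never changes a forecast. This assumption is central to their proof. Conditionally on everything else, the advantage of one action over another is then a reward difference plus a constant, which makes near-ties unlikely. With persistence, the same reward also enters the value-to-go, where it can offset its own direct effect and alter the decisions of other nodes. This leads to the following question:

*When today's rewards carry information about tomorrow's, do weak interactions still make decentralized algorithms near-optimal?*

**Contribution.** We answer the question for exogenous rewards with local forecasts, bounded conditional densities and conditional independence across nodes (Assumption 1). Raising the reward of an action by $\delta$ makes that action better by $\delta$. Through the forecast, it can also make the action worse by up to about $\theta\delta$, where $\theta$ is defined in (2). The threshold is exactly $\theta=1$.

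- For every $\theta<1$, sufficiently weak interactions imply exponential correlation decay and near-optimality of a local algorithm (Theorem 3). Autoregressions, random walks and Gaussian learning of unknown means are covered.
- At $\theta=1$, local algorithms fail and approximation is NP-hard on suitable instances, however weak the interactions are (Theorem 4). The conditional reward laws in these instances are arbitrarily close to the unconditional ones.

Thus what matters is the sensitivity of the forecast, and not how quickly the rewards mix.

Theorem 3 has two by-products. It permits spatial interactions of order $1/d$ in degree $d$, whereas [6] required order $1/d^2$ and left the gap open. It also lowers the computation per decision from $e^{\mathrm{poly}(1/\epsilon)}$ to $e^{O(\log^3(1/\epsilon))}$. It does not contain the theorem of [6], which allows dependence within a period, uses a weaker density condition and has better constants for small $d$.

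Our main tool replaces conditioning on a single reward by a count. We bound the expected number of decision vectors that an adversary can make optimal by a bounded perturbation. Such a bound for a smaller network controls the feedback through the value-to-go in a larger one, so the argument closes by induction on the number of nodes. Appendix B gives an outline.

**Related work.** The paper relates to correlation decay, dynamic optimization in networks and multi-agent reinforcement learning. Appendix A discusses these areas and the sources of our techniques.

**Notation and terminology.** The graph $G=(V,E)$ has maximum degree at most $d$, where $d\ge2$. We write $\mathrm{dist}$ for its distance and $B(v,R)$ for the ball of radius $R$ around $v$.

For a function $F$ of a decision vector, a *$u$-increment* is a difference $F(y')-F(y)$ where $y$ and $y'$ differ only at $u$. Let $\|F\|_u$ be the largest absolute $u$-increment.

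For a nonnegative matrix $M$ indexed by nodes, $\|M\|$ is its largest column sum. Set $M^*_{uv}=2^{\mathrm{dist}(u,v)}M_{uv}$, with $0\cdot\infty=0$, and $\|M\|_*=\|M^*\|$. Both norms are submultiplicative. Inequalities between vectors are entrywise.

## 2. Model

We use the dynamic decision network $(G,\Phi,\mathcal T,\mathcal A,x_0)$ of [6], with $\mathcal A=\{0,\dots,q-1\}$ and $q\ge2$. In each period $t=1,\dots,\mathcal T$, the planner observes that period's reward functions and chooses $x_t\in\mathcal A^V$. Choosing $y$ after $x$ pays

$$f_t(y;x)=\sum_{v}\Phi_t^v(y^v)+\sum_v\Phi^v_{t-1,t}(x^v,y^v)+\sum_{uv\in E}\Phi_t^{u,v}(y^u,y^v).$$

The three sums are the node rewards, temporal interactions and spatial interactions. Rewards are integrable, and decisions do not affect their laws. Let $\mathcal R(\mathrm{Alg})$ be the expected total payoff of a non-anticipating algorithm, and let $\mathcal R^*$ be the optimum.

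From now on we subtract $\sum_v\max_a\Phi^v_t(a)$ from $f_t$. This changes no comparison between algorithms and keeps the value functions bounded.

Let $H_t$ be the history of node rewards through period $t$. Under Assumption 1 below, an optimal decision after $x$ maximizes $Q_t$, where $V_{\mathcal T}=0$ and

$$Q_t(y)=f_t(y;x)+V_t(y;H_t),\qquad V_{t-1}(x;H_{t-1})=\mathbb E\big[\max_yQ_t(y)\,\big|\,H_{t-1}\big].\tag{1}$$

## 3. Main Results and Algorithms

**Assumption 1.** *The following hold for constants $c_{\rm edge},c_{\rm time},g>0$ and $\kappa\ge1$, and a nonnegative matrix $\Lambda$.*

- *Spatial and temporal interactions are bounded in absolute value by $c_{\rm edge}$ and $c_{\rm time}$. They are independent across periods and independent of the node rewards.*
- *Given $H_{t-1}$, the vectors $\Phi_t^w\in\mathbb R^{\mathcal A}$, $w\in V$, are independent, with laws $P_t^w(\cdot\mid H_{t-1})$ specified for every real-valued history. The law $P^w_t$ depends only on the history of the nodes in a set $N(w)\subseteq B(w,1)$. Each node belongs to at most $\kappa$ of these sets.*
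- *Under each such law and for each $a\ne0$, the entry $\Phi_t^w(a)$ has density at most $g$ conditionally on the other entries of $\Phi^w_t$.*
- *Changing one entry of the history of node $v$ by $\delta$ moves $P_t^w$ by at most $\Lambda_{wv}|\delta|$ in total variation.*

We can take $\kappa=1$ when each node is forecast from its own history, and $\kappa=d+1$ in general. Define

$$\rho=4g(dc_{\rm edge}+2\kappa c_{\rm time}),\qquad \theta=4c_{\rm time}\|\Lambda\|,\qquad \Delta=2dc_{\rm edge}+4c_{\rm time}.\tag{2}$$

For $\kappa=1$, the interaction strength $\rho$ is the one used in [6]. Rewards that are independent across periods have $\theta=0$.

### 3.1. Main theorems

**Definition 1.** *An algorithm is $L$-local if its decision at $v$ depends only on the rewards observed and decisions previously made in $B(v,L)$, and on independent random bits. It may know the whole graph and all reward laws, and the bits may be shared.*

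**Definition 2.** *An algorithm is an $\epsilon$-approximation if $\mathcal R^*-\mathcal R(\mathrm{Alg})\le\epsilon|V|\mathcal T$.*

**Theorem 3.** *Suppose Assumption 1 holds with*

$$\theta<1\qquad\text{and}\qquad\rho\le\frac{(1-\theta)^2}{144\,q^3}.$$

*For $0<\epsilon\le\Delta$, let $L=\lceil\log_2(4\Delta/\epsilon)\rceil$. Then Algorithm 1 is a $2L$-local $\epsilon$-approximation. It uses $|V|\mathcal T e^{O(L^3)}$ arithmetic operations and draws from the reward laws, where the implied constant depends only on $d$ and $q$.*

**Theorem 4.** *For every $\rho_0>0$, there are $\epsilon_0>0$ and a family of networks satisfying Assumption 1, with $\theta=1$ and $\rho\le\rho_0$, for which the following hold.*

*(a) The family contains arbitrarily large networks on which no $L$-local algorithm with $L\le\frac14\log_2|V|$ is an $\epsilon_0$-approximation.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm, even a centralized one, is an $\epsilon_0$-approximation on the whole family.*

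*These networks have $d=3$, $q=2$, $\mathcal T=2$, deterministic interactions and independent reward processes at different nodes. At each node, the conditional law of the second reward is within total variation $\rho_0$ of its unconditional law.*

Since $\Lambda$ is an upper bound, Theorem 4 also covers every $\theta>1$. Theorem 3 is proved in Appendices B–E and Theorem 4 in Appendix F.

### 3.2. Local Algorithm

Fix a focal node $v$ and a period $t$. Let $B=B(v,L)=\{u_1,\dots,u_m\}$ and $t'=\min\{t+L,\mathcal T\}$. The *truncated network* is obtained by setting to zero the interactions on edges leaving $B$ and all interactions after period $t'$.

Its objective separates into a part on $B$ and a part outside $B$. We call the first part the *local problem*. To simulate the local problem, it suffices to draw period-$s$ rewards on $B(v,2L-(s-t))$, for $t<s\le t'$. This uses observed rewards only in $B(v,2L)$.

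The algorithm solves the local problem by releasing the nodes one at a time and searching over small changes near the node just released. Call an action *dominated* if its node reward is more than $\Delta$ below the largest node reward at that node and period.

**Algorithm 1** Decisions in period $t$.

```
for all v ∈ V do
    form the local problem for (v,t)
    set Alg_t^v to coordinate v of Solve(t, Alg_{t-1}, 2^(-L))

function Solve(s, x, δ)          ▷ rewards through period s are given
    k = ⌈log₂(6m/δ)⌉,   δ' = δ/(48 m³ L²)
    n = ⌈m (d+1)^(2k) q^(k+1) / (δ δ'²)⌉
    y = the all-zero vector on B
    for i = 1, ..., m do
        list each y' that differs from y only on C ∩ {u_1,...,u_i},
            for some connected subgraph C ∋ u_i of B with ≤ k edges
        score y' by its local payoff in period s plus the mean local
            payoff of n independent rollouts; a rollout starts from y',
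            simulates periods s+1,...,t', and decides by Solve(·,·,δ')
        replace y by a listed vector of highest score
    replace each dominated action in y by one of largest node reward
    return y
```

## 4. Examples

**Corollary 5.** *Let the interactions and the sets $N(w)$ be as in Assumption 1. Suppose $\Phi_t^w(0)=0$ and*

$$\Phi_t^w(a)=\mu_t^{w,a}(H_{t-1})+Z_t^{w,a}\qquad(a\ne0),$$

*where the innovations are independent and have unimodal densities bounded by $g$. Suppose the vector $\mu^w_t$ depends only on the history of $N(w)$, and moves by at most $\ell_{wv}|\delta|$ in the $1$-norm when one past entry at $v$ changes by $\delta$. If $\|\ell\|\le1$ and $\rho\le1/(145q^3)$, the conclusion of Theorem 3 holds.*

**Proof.** Shifting a unimodal density bounded by $g$ through a distance $\delta$ moves its law by at most $g\delta$ in total variation. So we may take $\Lambda=g\ell$. Then $\theta\le\rho/2$ and $(1-\theta)^2\ge1-\rho\ge144/145$. ∎

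With $\kappa=1$, this covers autoregressions of any order whose coefficients lie in $[-1,1]$, including random walks. It also covers unknown means that have independent Gaussian priors and are observed through independent Gaussian noise, since the posterior mean puts weight at most one on each observation. With $\kappa=d+1$, it covers network autoregressions whose coefficient matrix has absolute column sums at most one.

## 5. Concluding Remarks

Under Assumption 1, sufficiently weak interactions guarantee near-optimal local decisions exactly when $\theta<1$. In this range, news about the future cannot cancel the direct effect of a reward.

The threshold is a worst-case statement. The hard instances are tuned to produce exact cancellation, and their loss $\epsilon_0$ is very small. We have not optimized the dependence of the permitted $\rho$ on $\theta$ and $q$. Our proof does not cover rewards whose laws depend on past decisions.

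## Appendix A. Related Literature

**Correlation decay.** Gamarnik, Goldberg and Weber [4] obtain local algorithms for static random decision networks through a cavity recursion. For uniform rewards, their condition has scale $1/d^2$. Helmuth et al. [7] use disagreement percolation for Ising models with strong independent random fields. In our problem the effective interactions themselves depend on the random rewards.

**Dynamic optimization in networks.** The closest work is [6], from which we take the model, the idea of truncation and the split into locality and sampling losses. Lin et al. [10] study a convex problem with predictions. In dynamic discrete choice, Rust's conditional independence assumption [13] supplies payoff shocks that carry no information about the future. We assume no such separate shock.

**Multi-agent reinforcement learning.** The works [3, 12] establish decay for the value function of a given policy. Global guarantees are obtained in [16, 17] for entropy-regularized objectives. Our benchmark is the unregularized centralized optimum, although our reward process is exogenous.

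**Techniques.** Bounding the expected number of candidate optima is in the spirit of Beier and Vöcking [2]. We use the zonotope volume formula [14] and a tree summation familiar from cluster expansions [9]. The nested simulation is in the style of sparse sampling [8]. The local lower bound uses the interpolation method of Gamarnik and Sudan [5], together with the conflict between codes and noise stability exploited by Lovett and Viola [11].

## Appendix B. Proof Outline of Theorem 3

Throughout Appendices B–E, assume the hypotheses of Theorem 3 and put

$$\tau=4c_{\rm time},\quad \iota=\frac{1+\theta}2,\quad \gamma=\frac{4q^2g}{1-\iota},\quad b=\frac\rho g=4dc_{\rm edge}+2\kappa\tau,\quad \beta=\gamma b.$$

These satisfy

$$\beta\le\frac{1-\theta}{18q},\qquad \tau\le\Delta\le b/2.\tag{3}$$

The main step bounds the locality loss.

**Proposition 6.** *Fix $v$, $t$, the previous decision vector and $H_{t-1}$. The optimal period-$t$ decisions at $v$ in the original and truncated networks differ with probability at most $2^{-L}$.*

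We first analyze a single period, and then show that the Bellman recursion preserves the required bounds.

### B.1. A single period

A *system* is a random objective

$$Q(y;\phi)=\sum_v\phi^v(y^v)+W(y;\phi),$$

where $W$ is measurable and the vectors $\phi^v$ are independent and satisfy the density condition of Assumption 1. Let $J,A,S$ be nonnegative matrices, with $J$ symmetric. The system has *bounds* $(J,A,S)$ if every $u$-increment of $W$ changes by at most

- $J_{uv}$ when $y^v$ is changed, for $v\ne u$;
- $A_{uv}$ when $\phi^v$ is changed arbitrarily;
- $S_{uv}|\delta|$ when one entry of $\phi^v$ is changed by $\delta$.

These bounds are preserved under convex combinations, under adding deterministic single-node terms, and under fixing $(y^v,\phi^v)$ at some nodes. Ties between maximizers are broken lexicographically.

For a vector $h\ge0$, write $|h|=\sum_uh_u$ and define

$$\mathcal Y(h)=\{y':\ y'\text{ maximizes }Q(\cdot;\phi)+F\text{ for some }F\text{ with }\|F\|_u\le h_u\text{ for all }u\}.$$

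The perturbation $F$ may be chosen after seeing $\phi$. Let $n_h(T)$ count the members of $\mathcal Y(h)$ that differ from the maximizer of $Q$ exactly on $T$. Define

$$\mathcal F_T(J,h)=\sum_{\text{forests}}\ \prod_{\text{edges }uv}J_{uv}\prod_{\text{roots }z}h_z.$$

The sum runs over spanning forests of the complete graph on $T$, with one root chosen in each component. We set $\mathcal F_\emptyset=1$.

**Lemma 7.** *Suppose a system has bounds with $\|S\|\le\iota$ and $\gamma(\|J\|+\|A\|)\le1/2$. Let $\Gamma=\sum_{k\ge0}\gamma^{k+1}J^k$.*

*(a) For every $T$ and $h$, we have $\mathbb E\,n_h(T)\le(\gamma/2)^{|T|}\mathcal F_T(J,h)$ and $\mathbb E|\mathcal Y(h)|\le e^{\gamma|h|}$. In particular, the maximizer is almost surely unique.*

*(b) Suppose a second system has the same $\phi$ and the same bounds, and $\|W-\widetilde W\|_z\le h_z$ for all $z$ and $\phi$. Then the two maximizers differ at $u$ with probability at most $(\Gamma h)_u$.*

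### B.2. Many periods

**Lemma 8.** *There are matrices $(J_t,A_t,S_t)$ such that $Q_t$ is a system with these bounds, for every previous decision vector, history $H_{t-1}$ and realization of the period-$t$ interactions. The matrices depend only on $G$, $\mathcal T$, $q$, the sets $N(w)$ and the parameters in Assumption 1. They satisfy*

$$\|S_t\|\le\iota,\qquad\|J_t\|_*+\|A_t\|\le2b.$$

*Hence Lemma 7 applies, and the corresponding matrix $\Gamma_t$ has $\|\Gamma_t\|_*\le2\gamma$.*

## Appendix C. Proof details in Section B

### C.1. Proof of Lemma 7

*Step 1: summing over forests.* Give each edge $uv$ weight $\gamma J_{uv}/2$, and give a tree the product of its edge weights. The total weight of the trees rooted at any given node $z$ is at most $2$. Indeed, by induction on the depth it is at most

$$\prod_w\big(1+2\cdot\gamma J_{zw}/2\big)\le e^{\gamma\|J\|}\le e^{1/2}<2.$$

Dropping the requirement that components be disjoint gives

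$$\sum_T(\gamma/2)^{|T|}\mathcal F_T(J,h)\le\prod_z(1+\gamma h_z)\le e^{\gamma|h|}.\tag{4}$$

If a forest contains $u$, decompose the component of $u$ into the path from $u$ to its root and the trees attached along that path. Each path node contributes at most $(\gamma/2)\cdot2=\gamma$. Therefore

$$\sum_{T\ni u}(\gamma/2)^{|T|}\mathcal F_T(J,h)\le(\Gamma h)_u\,e^{\gamma|h|}.\tag{5}$$

This step uses only the symmetry of $J$ and $\gamma\|J\|\le1/2$.

*Step 2: a competing optimum forces the increments into a small polytope.* Let $y$ maximize $Q$, and let $y'\in\mathcal Y(h)$ differ from it exactly on $T\ne\emptyset$. For $U\subseteq T$, let $y_U$ agree with $y'$ on $U$ and with $y$ elsewhere. Fix an order on $T$ and set

$$\eta_z=Q(y_{\{w\in T:\,w\le z\}})-Q(y_{\{w\in T:\,w<z\}}),\qquad z\in T.$$

By optimality,

$$Q(y_U)-Q(y)\le0,\qquad Q(y')-Q(y_{T\setminus U})\ge-\sum_{z\in U}h_z.$$

Expand each difference by switching the nodes of $U$ in order. In the first expansion, the increment at $z$ is taken at a vector that differs from the one defining $\eta_z$ only at earlier nodes of $T\setminus U$. In the second, it differs only at later nodes of $T\setminus U$. Hence

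$$-\sum_{z\in U}h_z-\sum_{\substack{z\in U,\ w\in T\setminus U\\ w>z}}J_{zw}\ \le\ \sum_{z\in U}\eta_z\ \le\sum_{\substack{z\in U,\ w\in T\setminus U\\ w<z}}J_{zw}.\tag{6}$$

Consider the following Minkowski sum of segments in $\mathbb R^T$:

$$Z_T=\sum_{w<z}[0,J_{zw}]\,(e_z-e_w)+\sum_z[0,h_z]\,(-e_z).$$

Its support function is $\sigma(c)=\sum_{w<z}J_{zw}(c_z-c_w)_++\sum_zh_z(-c_z)_+$. The inequalities (6) say that $\langle c,\eta\rangle\le\sigma(c)$ for $c=\pm\mathbf 1_U$. For a general $c$,

$$c=\int_0^\infty\big(\mathbf 1_{\{c>r\}}-\mathbf 1_{\{c<-r\}}\big)\,dr,\qquad\sigma(c)=\int_0^\infty\big[\sigma(\mathbf 1_{\{c>r\}})+\sigma(-\mathbf 1_{\{c<-r\}})\big]\,dr.$$

So $\langle c,\eta\rangle\le\sigma(c)$ for every $c$, which means $\eta\in Z_T$.

The volume of a sum of segments in $\mathbb R^k$ is the sum of the absolute determinants of all $k$-subsets of its generators [14]. A set of $|T|$ vectors of the forms $e_z-e_w$ and $-e_z$ has determinant $\pm1$ if it describes a rooted spanning forest, and $0$ otherwise. Thus $\operatorname{vol}(Z_T)=\mathcal F_T(J,h)$.

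*Step 3: a fixed pair of vectors.* Now take deterministic $y,y'$ that differ exactly on $T$, and define $\eta$ as above. For each $z\in T$, at least one of $y^z$ and $y'^z$ is nonzero. Choose one such action and let $\xi_z$ be its entry in $\phi^z$. Condition on all other entries of $\phi$. Then $\xi\in\mathbb R^T$ has density at most $g^{|T|}$.

We can write $\eta_z=\pm\xi_z+\psi_z(\xi)$, where $\|S\|\le\iota$ gives $\|\psi(\xi)-\psi(\xi')\|_1\le\iota\|\xi-\xi'\|_1$. Therefore

$$\|\eta(\xi)-\eta(\xi')\|_1\ge(1-\iota)\|\xi-\xi'\|_1.$$

The inverse map is $(1-\iota)^{-1}$-Lipschitz in the $1$-norm. Lebesgue measure is a multiple of the $|T|$-dimensional Hausdorff measure for this norm, so the inverse increases volumes by a factor of at most $(1-\iota)^{-|T|}$. It follows that

$$\mathbb P\big(\eta\in Z_T\mid\phi^{V\setminus T}\big)\le\Big(\frac g{1-\iota}\Big)^{|T|}\mathcal F_T(J,h).\tag{7}$$

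*Step 4: counting the pairs.* We prove (a) by induction on $|V|$. The empty system is trivial.

The common restriction of the random vectors $y,y'$ to $V\setminus T$ depends on $\phi^T$. We place it in a short list that does not. Form a system on $V\setminus T$ by fixing all decisions and rewards on $T$ at zero. Let $\mathcal Y'$ be its set of perturbed optima for the vector

$$h'_u=\sum_{v\in T}(J_{uv}+A_{uv}).$$

The set $\mathcal Y'$ depends only on $\phi^{V\setminus T}$. The restriction of $y$ is optimal given the true decisions and rewards on $T$, and restoring these is a perturbation bounded by $h'$. So the restriction belongs to $\mathcal Y'$. By the induction hypothesis,

$$\mathbb E|\mathcal Y'|\le e^{\gamma|h'|}\le e^{|T|/2}\le2^{|T|}.$$

There are at most $q^{2|T|}$ choices for the restrictions of $y$ and $y'$ to $T$. Condition on $\phi^{V\setminus T}$, and sum (7) over these choices and over $\mathcal Y'$. Taking expectations gives

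$$\mathbb E\,n_h(T)\le\Big(\frac{2q^2g}{1-\iota}\Big)^{|T|}\mathcal F_T(J,h)=(\gamma/2)^{|T|}\mathcal F_T(J,h).$$

Summing over $T$ with (4) completes the induction. Taking $h=0$ gives uniqueness.

For (b), interpolate linearly from $W$ to $\widetilde W$ in $n$ steps. Each new maximizer lies in the set $\mathcal Y(h/n)$ of the preceding system. By (a) and (5), the probability that coordinate $u$ ever changes is at most $(\Gamma h)_ue^{\gamma|h|/n}$. Let $n\to\infty$. ∎

### C.2. Proof of Lemma 8

Let $J^0$ be $4c_{\rm edge}$ times the adjacency matrix of $G$, and let $K_{wv}=\mathbf 1\{v\in N(w)\}$. Start from $J_{\mathcal T}=J^0$ and $A_{\mathcal T}=S_{\mathcal T}=0$. With $R_t=\mathrm{Id}+2q\,\Gamma_t(J_t+A_t)$, define

$$J_{t-1}=J^0+\tau^2\Gamma_t,\qquad A_{t-1}=\tau(R_tK+\Gamma_tA_t),\qquad S_{t-1}=\tau(R_t\Lambda+\Gamma_tS_t).$$

Every $J_t$ and $\Gamma_t$ is symmetric.

*The norms.* We show by backward induction that

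$$\|J_t\|_*\le8dc_{\rm edge}+\tau,\qquad\|A_t\|\le2\kappa\tau,\qquad\|S_t\|\le\iota.$$

These bounds imply $\|J_t\|_*+\|A_t\|\le2b$. By (3), they then give $\|\Gamma_t\|_*\le2\gamma$, $\tau\|\Gamma_t\|_*\le\beta$ and $\|R_t\|\le1+8q\beta$. Consequently,

$$\begin{aligned}\|J_{t-1}\|_*&\le8dc_{\rm edge}+\tau\beta,\\ \|A_{t-1}\|&\le\kappa\tau(1+8q\beta+2\beta)\le2\kappa\tau,\\ \|S_{t-1}\|&\le\theta(1+8q\beta)+\beta\le\theta+9q\beta\le\iota.\end{aligned}$$

*The bounds.* We show by backward induction that a $u$-increment of $V_t$ changes by at most

- $(J_t-J^0)_{uv}$ when the decision at $v\ne u$ changes;
- $(A_t)_{uv}$ when the whole history of $v$ changes arbitrarily;
- $(S_t)_{uv}|\delta|$ when one entry of that history changes by $\delta$.

This implies the assertion about $Q_t$, and it holds for $t=\mathcal T$. Assume it for $t$.

Consider the increment of $V_{t-1}$ from $x^u=a$ to $x^u=a'$. Put $\chi=\Phi^u_{t-1,t}(a',\cdot)-\Phi^u_{t-1,t}(a,\cdot)$, so that $|\chi|\le\tau/2$. Let $y_\lambda$ maximize $Q_t(y)+\lambda\chi(y^u)$. The maximum is piecewise linear in $\lambda$ with slope $\chi(y^u_\lambda)$. Hence the increment equals

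$$\int_0^1\mathbb E\,\chi(y_\lambda^u)\,d\lambda.\tag{8}$$

Fix $\lambda$ and the period-$t$ interactions. A modification that changes $y_\lambda^u$ with probability at most $\pi$ changes the integrand by at most $\tau\pi$.

Changing $x^v$ for $v\ne u$ perturbs the system by at most $h=\tau e_v$. By Lemma 7(b), it changes (8) by at most $\tau^2(\Gamma_t)_{uv}$, as required.

Changing the history of $v$ has two effects. First, it changes the history argument of $V_t$. By induction this perturbation is bounded by column $v$ of $A_t$, or of $|\delta|S_t$ if a single entry changes. Its effect on (8) is at most $\tau(\Gamma_tA_t)_{uv}$ or $\tau(\Gamma_tS_t)_{uv}|\delta|$, respectively.

Second, it changes each law $P_t^w$ by at most $K_{wv}$, or $\Lambda_{wv}|\delta|$, in total variation. Replace these laws one at a time; every intermediate product law satisfies the density condition. We claim that the function

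$$r\mapsto\mathbb E\big[\chi(y^u_\lambda)\mid\Phi^w_t=r\big]$$

has oscillation at most $\tau(R_t)_{uw}$.

For $w=u$ this is immediate. For $w\ne u$, fix two values $r,r'$. Consider the $2q$ systems obtained by fixing the reward at $w$ to $r$ or $r'$ and its decision to any action. Any two of them differ by a perturbation bounded by column $w$ of $J_t+A_t$. By Lemma 7(b), their maximizers all agree at $u$ except with probability at most $2q(\Gamma_t(J_t+A_t))_{uw}$. When they agree, $y^u_\lambda$ is almost surely the same for $r$ and $r'$. This proves the claim.

The second effect is therefore at most $\tau(R_tK)_{uv}$, or $\tau(R_t\Lambda)_{uv}|\delta|$. Adding the two effects gives $A_{t-1}$ and $S_{t-1}$. ∎

Formula (8) also gives $\|V_t\|_u\le\tau/2$. Thus the part $W_t$ of $Q_t$ other than the node rewards satisfies $\|W_t\|_u\le\Delta$. In particular, maximizers never use dominated actions.

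### C.3. Proof of Proposition 6

Mark the truncated network by a tilde. It satisfies Assumption 1 with the same parameters, so Lemma 8 gives both networks the same matrices.

Let $h_s(u)$ be the supremum of $\|W_s-\widetilde W_s\|_u$ over previous decisions and rewards. Let $e_s(u)$ be the corresponding supremum of $\|V_s-\widetilde V_s\|_u$. Put $\omega(u)=2^{\mathrm{dist}(u,v)}$.

Both ends of a removed edge are at distance at least $L$ from $v$. Together with (8) and Lemma 7(b), this gives

$$h_s\le e_s+\tfrac b2\,2^{-L}\omega\quad(t\le s\le t'),\qquad e_{s-1}\le\tau\Gamma_sh_s\quad(t<s\le t').$$

By the triangle inequality and the symmetry of $\Gamma_s$, we also have $\Gamma_s\omega\le2\gamma\omega$.

We claim that $h_s\le b\,2^{s-t-L}\omega$ for $t\le s\le t'$. At $s=t'$, either $t'=t+L$ and $e_{t'}\le\tau/2\le b/2$, or $t'=\mathcal T$ and $e_{t'}=0$. The claim holds in both cases. If it holds at $s>t$, then

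$$h_{s-1}\le\big(2\beta+\tfrac12\big)\,b\,2^{s-1-t-L}\omega,$$

so it holds at $s-1$.

Finally, Lemma 7(b) bounds the probability of disagreement at $v$ by $(\Gamma_th_t)_v\le2\beta\,2^{-L}\le2^{-L}$. ∎

## Appendix D. Bounding the Sampling Loss and the Computation

**Proposition 9.** *Fix $x$, $\delta\in(0,1)$ and the history through period $s-1$. With probability at least $1-\delta$ over the period-$s$ rewards and the simulations, $\mathrm{Solve}(s,x,\delta)$ returns the optimal decision vector of the local problem. The call $\mathrm{Solve}(t,x,2^{-L})$ costs $e^{O(L^3)}$.*

**Proof.** The proof of Lemma 8 does not use the inclusion $N(w)\subseteq B(w,1)$. It therefore applies to the graph with the edges leaving $B$ deleted, and we measure distances in that graph.

We use backward induction on $s$. Let $y_i$ maximize the local objective when $u_{i+1},\dots,u_m$ are held at action zero. Put $\eta=\delta\Delta/(12m^2)$. The procedure finds $y_1,\dots,y_m$ in succession, and returns $y_m$, unless one of three events occurs.

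*Some $y_i$ is missing from the list built from $y_{i-1}$.* Consider the system on $u_1,\dots,u_{i-1}$, with the other decisions held at zero and the other rewards conditioned on. Its maximizer is the restriction of $y_{i-1}$. The restriction of $y_i$ lies in $\mathcal Y(h)$, where $h_z=(J_s)_{zu_i}$. Let $T$ be the set on which these restrictions differ.

If $y_i$ is not listed, every spanning tree on $T\cup\{u_i\}$ has total length greater than $k$, where an edge has the graph distance between its ends as its length. Joining the roots of a forest on $T$ to $u_i$ produces such a tree. Hence

$$\mathcal F_T(J_s,h)\le2^{-k}\mathcal F_T(J_s^*,h^*),\qquad h^*_z=(J_s^*)_{zu_i}.$$

By Lemma 7(a) and (4) applied to $J_s^*$, this has probability at most $2^{-k}e^{1/2}\le\delta/(3m)$ for each $i$.

*Some $y_i$ has a feasible competitor whose value is within $2\eta$.* Such a competitor lies in the set $\mathcal Y(2\eta\mathbf 1)$ of the system on $u_1,\dots,u_i$. Since $\gamma\Delta\le1$, Lemma 7(a) bounds the probability for each $i$ by $e^{2\gamma m\eta}-1\le4\gamma m\eta\le\delta/(3m)$.

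*Some score has error greater than $\eta$.* Rollouts use no dominated actions, so their payoffs lie in an interval of length $2mL\Delta$. By induction, a rollout follows the optimal local policy except with probability at most $L\delta'$. Its bias is therefore at most $2mL^2\Delta\delta'=\eta/2$.

Each subgraph $C$ has at most $k+1$ nodes and is covered by a walk of at most $2k$ steps from $u_i$. So at most $m(d+1)^{2k}q^{k+1}$ scores are computed. By Chebyshev's inequality, each deviates from its mean by more than $\eta/2$ with probability at most $1/(4n\delta'^2)$. The total probability is at most $\delta/4$.

The three events together have probability less than $\delta$.

For the cost, note that $m\le d^{L+1}$ and the recursion has depth at most $L$. All tolerances used are therefore at least $e^{-O(L^2)}$. Each call makes $e^{O(L^2)}$ operations and recursive calls, which gives $e^{O(L^3)}$ in total. ∎

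## Appendix E. Bounding the total loss

**Proof of Theorem 3.** Telescoping (1) along the algorithm's trajectory gives

$$\mathcal R^*-\mathcal R(\mathrm{Alg})=\sum_t\mathbb E\big[\max_yQ_t(y)-Q_t(\mathrm{Alg}_t)\big],$$

where $Q_t$ is evaluated with previous decision $\mathrm{Alg}_{t-1}$.

Condition on everything before period $t$. By Propositions 6 and 9, each coordinate of $\mathrm{Alg}_t$ differs from the maximizer with probability at most $2^{1-L}$. Correcting one coordinate gains at most $\Delta$ in node reward, because the algorithm uses no dominated action. It gains at most another $\Delta$ in $W_t$. The total loss is thus at most

$$|V|\mathcal T\cdot2\Delta\cdot2^{1-L}\le\epsilon|V|\mathcal T.$$

Locality was established in Section 3.2, and the cost in Proposition 9. ∎

## Appendix F. Weak interactions do not suffice at θ = 1

We choose forecasts that make some nodes exactly indifferent in the first period. Their decisions are then governed by the long-range part of the value-to-go, which we design to encode a hard problem.

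**Definition 10.** *A parity instance consists of variables $\zeta_i\in\{\pm1\}$ and $M$ equations $e$ of the form $\zeta_i\zeta_j\zeta_k=s_e$, each on three distinct variables. Each variable occurs in between $1$ and $\ell$ equations. Some variables are inputs and receive independent fair signs. Put $\Psi(\zeta)=\sum_es_e\zeta_i\zeta_j\zeta_k$, and let $\Psi^*$ be its maximum over the non-input variables.*

**Construction.** Fix a rational $0<c\le\min\{1/10,\rho_0/5\}$. Let $p=c^2$, and let $D$ be a large integer such that $pD$ is an integer. Choose $R$ with $2^R\ge8\ell D^3$, and put $\omega=c\,6^{-R}$.

Label the actions $\pm1$, with $-1$ in the role of action $0$. Node rewards are $\Phi(-1)=0$ and $\Phi(+1)=2\xi$, which equals $\xi x$ up to a term independent of the action $x$.

- *Roots.* Each non-input variable has a list of $D$ distinct root nodes. Each input has one root, and its list repeats that root $pD$ times.
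- *Graph.* Create a *terminal* for every equation, every choice of one entry from each of its three lists, and every $\sigma\in\{\pm1\}^3$. Join each root to its terminals by its own binary tree, in which the terminals are the leaves and have depth $R$. Each terminal is shared by three trees, so the maximum degree is three.
- *Spatial interactions.* There are none in period 1. In period 2, an edge $uv$ entering depth $i$ pays $c\,6^{-i}x_2^ux_2^v$. The three edges at a terminal are also multiplied by $\sigma_1,\sigma_2,\sigma_3$.
- *Temporal interactions.* A root $u$ earns $c\,x_1^ux_2^u$. A terminal $o$ earns $-\omega s_e\sigma_1\sigma_2\sigma_3\,x_2^o$. All others vanish.

To specify the node rewards, let $\nu_{a,r}$ be the law with density

$$\tfrac12\ \text{ on }[-a,a],\qquad\tfrac{1-a+r}2\ \text{ on }[1,2],\qquad\tfrac{1-a-r}2\ \text{ on }[-2,-1].$$

Different nodes are independent, with the following laws.

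- At a non-root, $\xi_1$ and $\xi_2$ are independent with law $\nu_{\omega,0}$.
- At an input root, $\xi_1\sim\nu_{0,0}$ and $\xi_2\sim\nu_{p,0}$ independently. The sign of $\xi_1$ is the value of the input. Set $r^u=0$.
- At any other root, $\xi_1\sim\nu_{p,0}$. Given $\xi_1$, the law of $\xi_2$ is $\nu_{p,r^u}$, where $r^u=-\mathrm{clip}_{[-p,p]}(\xi_1)/c$.

The laws $\nu_{p,r}$ and $\nu_{p,r'}$ are at total variation distance $|r-r'|/2$. Assumption 1 therefore holds with $g=1/2$, $\kappa=1$, $c_{\rm time}=c$, $c_{\rm edge}=c/6$ and $\Lambda=\mathrm{Id}/(4c)$. This gives $\theta=1$ and $\rho=5c$. Since $|r^u|\le c$, each conditional law is within $c/2$ of the unconditional one.

Call a node *free* in a period if $|\xi|<1$ in that period.

**Claim 1.** *Let $X_i=(pD)^{-1}\sum_u(x^u+r^u/p)$, where the sum is over the list of variable $i$. Up to a term independent of $x$,*

$$V_1(x;H_1)=\sum_{\text{roots }u}c\,r^ux^u+C_0\sum_es_eX_iX_jX_k,\qquad C_0=\tfrac52\,\omega^{3R-1}(p^2D)^3.$$

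**Proof.** We determine the optimal second-period vector $y$.

- A node that is not free plays the sign of $\xi_2$, because its interaction coefficients total less than one.
- A free root copies $x^u$, because $c>p+2c/6$.
- A free interior node at depth $i$ copies its parent, because $c\,6^{-i}>\omega+2c\,6^{-i-1}$.

Thus $\mathbb E\,y^u=px^u+r^u$ at a root. Its node reward and temporal interaction contribute $c\,r^ux^u$ plus a constant. An interior node and its incoming edge contribute a constant in expectation, since the node either copies its parent or plays an independent fair sign. A terminal that is not free, together with its interactions, also contributes a constant.

A terminal is free with probability $\omega$. If its parents play $y_1,y_2,y_3$, it then contributes

$$\big|\xi_2+\omega(\sigma_1y_1+\sigma_2y_2+\sigma_3y_3-s_e\sigma_1\sigma_2\sigma_3)\big|,$$

where $\xi_2$ is uniform on $[-\omega,\omega]$. The four signs in parentheses have product $-s_ey_1y_2y_3$.

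If $s_ey_1y_2y_3=1$, their sum is $\pm2$ for all eight choices of $\sigma$. Otherwise it is $\pm4$ for two choices and zero for six. The eight expected contributions total $16\omega$ in the first case and $11\omega$ in the second. In both cases the total is $\omega(27+5s_ey_1y_2y_3)/2$.

The three parents are independent, and their joint law does not depend on $\sigma$. The parent in the tree of $u$ has mean $\omega^{R-1}(px^u+r^u)$. Summing over all terminals proves the claim. ∎

**Claim 2.** *For every $\vartheta\in(0,1)$, there are $D$ and $\epsilon_0>0$, depending only on $c,\ell,\vartheta$, with the following property. Any $\epsilon_0$-approximation yields an assignment $\hat\zeta$ that agrees with the inputs and satisfies*

$$\mathbb E[\Psi^*-\Psi(\hat\zeta)]\le15\vartheta M.$$

*Each $\hat\zeta_i$ is computed from an independent random number and the first-period rewards and decisions of the roots of $i$.*

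**Proof.** The algorithm loses at least $\mathbb E[\max Q_1-Q_1(x_1)]$. Make every node other than a free root play the sign of $\xi_1$. This cannot decrease $Q_1$, because non-roots do not appear in $V_1$ and $\|V_1\|_u\le2c$.

At a free root, $\xi_1+c\,r^u=0$. So on the modified vectors, $Q_1$ equals $C_0\sum_es_eX_iX_jX_k$ plus a term independent of the remaining choices.

For an input, $X_i$ is its value; put $\varepsilon_i=0$. For any other variable, write

$$X_i=\frac1{pD}\sum_{u\text{ free}}x^u+N_i,\qquad\varepsilon_i=|N_i|+\Big|\frac{\#\{\text{free roots of }i\}}{pD}-1\Big|.$$

Here $N_i$ does not depend on the choices. It is an average of $D$ independent, identically distributed, bounded variables of mean zero. For large $D$ we therefore have $\mathbb E\varepsilon_i\le\vartheta$. The variables $\varepsilon_i$ are independent.

If all free roots of $i$ play $\zeta_i$, then $|X_i-\zeta_i|\le\varepsilon_i$. Conversely, for any choices, $z_i=\mathrm{clip}_{[-1,1]}(X_i)$ satisfies $|X_i-z_i|\le\varepsilon_i$. Either substitution changes a triple product by at most $(1+\varepsilon_i)(1+\varepsilon_j)(1+\varepsilon_k)-1$, whose mean is at most $7\vartheta$.

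Round the algorithm's values $z_i$ independently to signs $\hat\zeta_i$ with means $z_i$. Since $\Psi$ is multilinear, the algorithm's loss is at least

$$C_0\big(\mathbb E[\Psi^*-\Psi(\hat\zeta)]-14\vartheta M\big).$$

Finally, $|V|\le C_1M$ for a constant $C_1$ depending on $D$ and $\ell$. Take $\epsilon_0=C_0\vartheta/(2C_1)$. ∎

**Proof of Theorem 4(a).** We use the following standard fact [15]. There are constants $\ell\ge3$ and $\alpha\in(0,1/2]$ such that, for infinitely many $n$, some bipartite graph has these properties:

- It has $n$ left nodes of degree $\ell$ and $n/2$ right nodes of degree $2\ell$.
- Every set of $k\le\alpha n$ left nodes has at least $3\ell k/4$ neighbors.

At least $\ell k/2$ of these neighbors are joined to the set exactly once. So the incidence matrix $P$ over $\mathbb F_2$ satisfies

$$|Py|\ge|y|\qquad\text{whenever }|y|\le\alpha n,\tag{9}$$

where $|\cdot|$ denotes Hamming weight.

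Write each row of $Py=0$ multiplicatively, and replace it by a chain of $2\ell-2$ three-variable equations using auxiliary variables. This gives a parity instance with $M=(\ell-1)n$.

Since $\dim\ker P\ge n/2$, there is a set of at least $n/2$ coordinates on which every assignment extends to a member of $\ker P$. Make these coordinates the inputs. Then $\Psi^*=M$ always. If $\hat y\in\mathbb F_2^n$ encodes the original variables of $\hat\zeta$, each violated row forces a violated equation, so

$$\Psi^*-\Psi(\hat\zeta)\ge2|P\hat y|.$$

Apply Claim 2 with $\vartheta=\alpha/(75\ell)$, and consider an $L$-local algorithm with $L\le\frac14\log_2|V|$. Fix all its random bits and the rounding randomness. Then $\hat y$ is a function of the first-period rewards.

Resample each of these rewards independently with probability $\lambda$, and let $\hat y_\lambda$ be the resulting output. Put $Z_\lambda=|\hat y+\hat y_\lambda|$. Its mean is continuous in $\lambda$ and vanishes at $\lambda=0$. At $\lambda=1$ it is at least $n/4$, because of the inputs. Choose $\lambda$ with $\mathbb EZ_\lambda=\alpha n/2$.

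By locality, each of the $n$ summands of $Z_\lambda$ is independent of all but at most $3D\cdot4^L=O(\sqrt n)$ others. Thus $\operatorname{Var}Z_\lambda=O(n^{3/2})$, uniformly in the fixed bits. For large $n$, Chebyshev's inequality places $Z_\lambda$ in $[\alpha n/4,\alpha n]$ with probability at least $4/5$.

The vectors $\hat y$ and $\hat y_\lambda$ have the same law, so (9) gives

$$2\,\mathbb E|P\hat y|\ \ge\ \mathbb E|P(\hat y+\hat y_\lambda)|\ \ge\ \frac{\alpha n}5\ >\ 15\vartheta M.$$

Averaging over the fixed bits and using Claim 2, we conclude that the algorithm is not an $\epsilon_0$-approximation. ∎

**Proof of Theorem 4(b).** Max-Cut is APX-hard on cubic graphs [1]. That is, for some $\alpha'\in(0,1)$ it is NP-hard to find a cut within $\alpha'|E'|$ of the maximum in a cubic graph $(V',E')$.

For each edge $e=ij$, introduce new variables $\zeta_e,\zeta'_e$ and the two equations

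$$\zeta_i\zeta_e\zeta_e'=1,\qquad\zeta_j\zeta_e\zeta'_e=-1.$$

There are no inputs, $\ell=3$ and $M=2|E'|$. The pair of equations contributes $\zeta_e\zeta_e'(\zeta_i-\zeta_j)$ to $\Psi$. Hence $\Psi^*$ is twice the maximum cut, and $\Psi(\zeta)$ is at most twice the cut defined by $\zeta$.

Apply Claim 2 with $\vartheta=\alpha'/30$. Given a polynomial-time $\epsilon_0$-approximation, build the network, simulate its first period and round the decisions. The digits of the rewards can be generated as they are read.

The resulting cut falls short of the maximum by at most $\alpha'|E'|/2$ in expectation. By Markov's inequality, it is within $\alpha'|E'|$ of the maximum with probability at least $1/2$. This implies NP = RP.

Taking the union of the two families, and the smaller of the two constants $\epsilon_0$, completes the proof of Theorem 4. ∎
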